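\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{CS}}

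\title{\LARGE\bf Robust Learning Model Predictive Control for Linear Systems:\\
Robust Convergence and Sharp Exponents for Domain Enlargement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning Model Predictive Control (LMPC) is studied for a known linear system with additive polytopic disturbances, compact convex constraints, and a convex cost which penalizes the distance to an invariant target set. The robust LMPC of Rosolia, Zhang, and Borrelli guarantees input-to-state stability, a cost bound for the disturbance-free system, and a domain which does not shrink. We strengthen these guarantees with a controller that solves one convex program per step and keeps one scalar in memory. The state converges to the target for every admissible disturbance sequence, and the cost of the uncertain system obeys a bound which reduces to the disturbance-free one when the disturbance vanishes. In general no static feedback has both properties.
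Next, we assume that a neighborhood of the target can be robustly steered into it within the prediction horizon, and that initial conditions are selected greedily. For a fixed system of dimension $n\ge2$, the domain is then within $\varepsilon$ of the maximal robust control invariant set after $O(\varepsilon^{-(n-1)/2})$ iterations. For polytopic constraints the exponent drops to $(n-2)/2$, up to logarithmic factors. Both exponents are worst-case optimal among fixed-horizon schemes which store boundedly many states per iteration and use their convex hull as terminal set. Under a growth condition on the cost, we also bound the number of iterations needed to approach the optimal worst-case cost from interior states.
\end{abstract}

\section{Introduction}
When a control task is repeated, past executions tell the controller from which states the task can be completed, and at what cost. Learning Model Predictive Control (LMPC) turns this information into a terminal set and a terminal cost \cite{LMPC,LMPClinear}. Three questions arise for any such scheme: \emph{i}) whether the state reaches the target, \emph{ii}) what cost is paid on the way, and \emph{iii}) how many executions are needed before the controller is nearly as good as possible. For deterministic linear systems, the limit of the iteration is optimal under a constraint qualification \cite{optimality}.

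For systems with bounded additive disturbances, Rosolia, Zhang, and Borrelli \cite{source} build the terminal set from predicted reachable sets. Their Theorems~1--3 establish recursive feasibility, Input-to-State Stability (ISS) of a target set $\cO$, and a bound on the cost of the certainty equivalent, that is, disturbance-free, closed loop. The domain of their controller does not shrink, but its limit is not identified. Later schemes treat richer uncertainty. The one in \cite{zuliani} has a non-increasing nominal iteration cost, and the adaptive tube scheme in \cite{petrenz} bounds the asymptotic average cost.

Convergence to an invariant set for all disturbances is well understood when the terminal ingredients are fixed. It is achieved by feedback min-max MPC \cite{scokaert,kerrigan} and by tube MPC \cite{mayne,rakovic}. These controllers minimize a worst-case or tube cost instead of the certainty equivalent cost from the measured state. Worst-case value functions of finite-horizon problems can also be computed by robust dual dynamic programming \cite{rddp}.

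The enlargement of invariant sets is a classical subject as well \cite{gutman,athanasopoulos,houska}. Liu and Ozay \cite{liu} proved that, under an interiority condition, the exact backward reachable sets of an invariant set converge geometrically to the maximal one. Each step of that recursion may add many vertices, whereas an execution of bounded duration adds boundedly many. The relevant benchmark for LMPC is therefore the approximation of convex bodies. A body in $\R^n$ can be approximated within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2})$ vertices \cite{dudley,bronshtein}, and adaptive methods attain this order when the body is accessible through its support function \cite{kamenev}.

This paper gives a robust LMPC which stores two costs with each state, a nominal one and a worst-case one, and which carries a scalar cost budget along the trajectory. In the setting of \cite{source}, made precise in Assumptions~\ref{ass:sets}--\ref{ass:cost}, we prove the following.
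\begin{enumerate}
\item The controller is recursively feasible, and the state converges to $\cO$ for every admissible disturbance sequence. If the constraints are polytopic, or if $\cO$ is interior to its $N$-step robust controllable set, where $N$ is the horizon, then the ISS estimate holds with zero gain (Theorems~\ref{th:feas} and~\ref{th:stab}).
\item The cost of the \emph{uncertain} system is bounded along every trajectory (Theorem~\ref{th:cost}). Given the data stored by the scheme of \cite{source}, and a large enough value of one design parameter, the controller keeps the domain and the certainty equivalent bound of that scheme (Corollary~\ref{cor:source}).
\item Under the interiority condition and with greedily selected initial conditions, the domain comes within $\varepsilon$ of the maximal robust control invariant set after $O(\varepsilon^{-(n-1)/2})$ iterations, for $n\ge2$. For polytopic constraints, $O(\varepsilon^{-(n-2)/2}\log^2(1/\varepsilon))$ iterations suffice if $n\ge3$, and $O(\log^3(1/\varepsilon))$ if $n=2$ (Theorem~\ref{th:domain}). No fixed-horizon scheme based on the convex hull of boundedly many new states per iteration has smaller worst-case exponents (Theorem~\ref{th:lower}).
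\item If in addition the stage cost grows like a power of the distance to the target, a second greedy rule learns the costs at an explicit rate. From interior states the controller approaches the worst-case cost of any causal policy, below a chosen cap, and it also matches the nominal cost of that policy up to a term set by the designer (Theorem~\ref{th:opt}).
\end{enumerate}

To our knowledge these are the first convergence rates for the domain of a robust LMPC. The polytopic exponent lies below the general bound for convex bodies, although the maximal set may have a curved boundary. The reason is that a $k$-step backward reachable set is an intersection of $O(k)$ cylinders, however many facets it has. Several of our tools are borrowed. The scenario tree comes from \cite{scokaert}, and the interpolation of stored costs from \cite{LMPClinear,source}. Budgets as state variables and cost constraints for stability appear in \cite{chen} and \cite{bemporad}. The greedy rule follows \cite{kamenev}, and the contraction of backward reachable sets follows \cite{liu}. Our counting argument adapts the packing of Macbeath regions and the pairing of primal and dual volumes \cite{arya,vernicos,abdelkader}. The lower bound uses the representation of a parabola by the tent map \cite{yarotsky,beach}.

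Section~\ref{sec:back} collects definitions and known facts. Section~\ref{sec:static} explains why the controller needs memory, and Section~\ref{sec:prob} states the problem. The stored data and the controller are described in Sections~\ref{sec:pre} and~\ref{sec:lmpc}. Section~\ref{sec:prop} proves the closed-loop properties, Section~\ref{sec:rates} the learning rates, and Section~\ref{sec:lower} the lower bounds. Proofs of the auxiliary propositions are in the Appendix.

\section{Technical Background}\label{sec:back}
We write $\BB$ for the closed Euclidean unit ball, $+$ for the Minkowski sum, and
\[
|x|_{\cS}=\inf_{y\in\cS}\|x-y\|,\qquad d(\cS',\cS)=\sup_{x\in\cS'}|x|_{\cS}.
\]
For $\cS\subseteq\cS'$ the latter is the Hausdorff distance. If $\cS$ is closed and convex, a separating hyperplane gives the cancellation rule
\begin{equation}\label{eq:cancel}
\cS'+\delta\BB\subseteq\cS+\delta\BB\ \Longrightarrow\ \cS'\subseteq\cS .
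\end{equation}
The next definitions refer to the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\cW,
\end{equation}
with constraints $x_t\in\cX\subset\R^n$ and $u_t\in\cU$, where $\cX$, $\cU$, and $\cW$ are compact and convex.

\begin{definition}[Robust Controllable Set]
For $\cS\subseteq\R^n$, let
$\Pre(\cS)=\{x\in\cX:\exists u\in\cU,\ Ax+Bu+\cW\subseteq\cS\}$.
The $k$-fold iterate $\Pre^k(\cS)$ is the $k$-step robust controllable, or backward reachable, set of $\cS$.
\end{definition}

The map $\Pre$ is monotone and preserves compactness and convexity. Taking convex combinations of inputs shows that, for $\tau\in[0,1]$,
\begin{equation}\label{eq:concave}
(1-\tau)\Pre(\cS)+\tau\Pre(\cS')\subseteq\Pre\big((1-\tau)\cS+\tau\cS'\big).
\end{equation}

\begin{definition}[Maximal Robust Control Invariant Set]
A set $\cS$ is robust control invariant if $\cS\subseteq\Pre(\cS)$. The largest such set is denoted by $\cC^*$.
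\end{definition}

We have $\cC^*=\bigcap_k\Pre^k(\cX)=\Pre(\cC^*)$, and no policy satisfies the constraints robustly from a state outside $\cC^*$ \cite{bertsekas}.

\begin{definition}[ISS with Zero Gain]
A closed loop is ISS with respect to $\cO$ if
$|x_t|_\cO\le\beta(|x_0|_\cO,t)+\gamma(\sup_{k<t}\|w_k\|)$
for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, for all feasible initial conditions and all disturbances in $\cW$. It has zero gain if this estimate holds without the second term.
\end{definition}

Finally, we need a fact about barriers, which is used only in the analysis. For each $D$ there is a constant $\nu$ such that every compact convex $\cC\subset\R^D$ with nonempty interior has a $\nu$-self-concordant barrier $f$ \cite[Sec.~2.5]{NN}. The function $f$ is $C^3$ on $\Int\cC$ and has a positive definite Hessian. With $\|v\|_x^2=v^\top\nabla^2f(x)v$, the following hold for $x\in\Int\cC$ \cite[Secs.~4.1--4.2]{nesterov}:
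\begin{itemize}
\item[(B1)] If $\|y-x\|_x<1$, then $y\in\Int\cC$.
\item[(B2)] If $\|y-x\|_x\le\eta<1$, then $(1-\eta)\|v\|_x\le\|v\|_y\le(1-\eta)^{-1}\|v\|_x$ for all $v$.
\item[(B3)] $\nabla f(x)^\top(y-x)\le\nu$ for all $y\in\cC$.
\end{itemize}

\section{Certainty Equivalent Costs and Static Feedback}\label{sec:static}
One might hope to remove the ISS gain in \cite{source} by a finer analysis of the same controller. The following example rules this out. Let $M>0$ and
\[
x_{t+1}=2x_t+u_t+w_t,\quad \cW=\cO=[-1,1],\quad \cX=[-2,2],\quad \cU=[-4,4],
\]
with stage cost $h(x,u)=|x|_\cO+M|u|_{[-2,2]}$. The feedback $u=-2x$ keeps $\cO$ invariant at zero cost. From $x_0=5/4$, the policy $u_0=-2$, $u_t=-2x_t$ for $t\ge1$ reaches $\cO$ within two steps for all disturbances. Its certainty equivalent cost is $1/4$.

Now let $\pi$ be any static feedback which robustly satisfies the constraints from $5/4$. Then $\bar x=5/2+\pi(5/4)\le1$. If $\bar x\ge1/4$, the constant disturbance $w=5/4-\bar x\in\cW$ holds the state at $5/4$ forever, and the total cost is infinite. If $\bar x<1/4$, then $\pi(5/4)<-9/4$ and the first stage alone costs more than $(1+M)/4$. Hence a static feedback which converges robustly loses an arbitrarily large factor in certainty equivalent cost.

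The controller of \cite{source} with horizon one falls in the first case. After one iteration from $x=2$ its safe set is $[-1,2]$, and its optimal inputs at $5/4$ are those in $[-2,-3/2]$. To keep its cost bound and gain robust convergence, a controller has to depend on more than the current state.

\section{Problem Formulation}\label{sec:prob}
We consider system~\eqref{eq:sys} with known $A$ and $B$, a target set $\cO$, and a stage cost $h$. The first three assumptions are in force throughout.

\begin{assumption}\label{ass:sets}
The sets $\cX$ and $\cU$ are compact and convex, and $\cW=\Conv\{v^1,\dots,v^l\}$ contains the origin. We put $v^0=0$.
\end{assumption}

\begin{assumption}\label{ass:O}
The set $\cO\subseteq\cX$ is a nonempty polytope, and there is a gain $K$ with $K\cO\subseteq\cU$ and $(A+BK)\cO+\cW\subseteq\cO$.
\end{assumption}

\begin{assumption}\label{ass:cost}
The function $h$ is continuous and convex, $h(x,Kx)=0$ for $x\in\cO$, and $h(x,u)\ge\alpha(|x|_\cO)$ on $\cX\times\cU$ for some $\alpha\in\mathcal K_\infty$.
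\end{assumption}

\begin{remark}
In \cite{source} the bounds on $h$ are stated for $h(x,0)$ and $h(0,u)$. The stability proof there also uses $K\cO\subseteq\cU$, $h(x,Kx)=0$ on $\cO$, and $h(x,u)\ge h(x,0)$. Assumptions~\ref{ass:O} and~\ref{ass:cost} make explicit what we need of these.
\end{remark}

The next two assumptions are used only where they are named. Here $N\ge1$ is the prediction horizon.

\begin{assumption}\label{ass:int}
There is $a>0$ such that $\cO+a\BB\subseteq\Pre^N(\cO)$.
\end{assumption}

\begin{assumption}\label{ass:growth}
There are $p\ge1$ and $c_1,c_2>0$ such that
$c_1|x|_\cO^p\le h(x,u)\le c_2(|x|_\cO+|u|_{K\cO})^p$ on $\cX\times\cU$.
\end{assumption}

\begin{remark}\label{rem:strict}
Assumption~\ref{ass:int} is the condition of \cite{liu}, imposed at step $N$. It holds for every $N$ if $\cO\subset\Int\cX$ and $(A+BK)\cO+\cW\subset\Int\cO$, because the input $Ko$ then works for all states near $o\in\cO$. The cost in the experiments of \cite{source} satisfies Assumption~\ref{ass:growth} with $p=1$.
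\end{remark}

We write $\varrho=\diam\cX$ and $\bar h=\max_{\cX\times\cU}h$. The size of a disturbance $w\in\cW$ is measured by
\[
\theta(w)=\min\{\theta\ge0:w\in\theta\cW\}\in[0,1].
\]

\subsection{Iteration and Control Design Objectives}
Iteration $j\ge1$ is a run of the closed loop over $t=0,\dots,T^j$. As in \cite{source}, the designer selects the initial state $x_0^j$ and the finite duration $T^j\ge0$. Statements about $t\to\infty$ refer to the controller of iteration $j$ when it is left running. We seek controllers such that:
\begin{enumerate}
\item the constraints hold and $|x_t|_\cO\to0$ for every disturbance sequence in $\cW$;
\item the stored data bound both the certainty equivalent cost and the cost of the uncertain system;
\item the domain and the cost bounds improve with $j$ at a known rate.
\end{enumerate}

\section{LMPC Preliminaries}\label{sec:pre}
The controller stores triples $z=(x,q,r)$, where $q$ bounds the certainty equivalent cost-to-go from $x$ and $r$ bounds the worst-case cost-to-go. This section defines invariance for sets of triples and the resulting terminal cost. A design parameter $\kappa\ge1$ limits the worst-case cost to $\kappa$ times the nominal bound.

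\subsection{Robust Safe Set}
We write $z\preceq z'$ if the two triples have the same state, $q\le q'$, and $r\le r'$. An \emph{upper set} is a closed convex set $\cE\subseteq\cX\times\R_+^2$ such that $z\in\cE$ and $z\preceq z'$ imply $z'\in\cE$. The \emph{successors} of $z=(x,q,r)$ under an input $u$ are
\begin{equation}\label{eq:succ}
\big(Ax+Bu,\ q-h(x,u),\ s\big)\quad\text{and}\quad\big(Ax+Bu+v^i,\ s,\ s\big),\ \ i=1,\dots,l,
\end{equation}
where $s=\min\{r,\kappa q\}-h(x,u)$. Thus the nominal bound has to be honored when no disturbance occurs, and only the worst-case bound has to be honored after an extreme disturbance. Define
\[
\cP(\cE)=\{z\in\cX\times\R_+^2:\text{ for some }u\in\cU\text{ all successors of }z\text{ lie in }\cE\}.
\]

\begin{proposition}\label{prop:op}
The map $\cP$ is monotone and takes upper sets to upper sets. For upper sets $\cE,\cE',\cE''$:
\begin{itemize}
\item[(a)] If $\tau\in[0,1]$ and $(1-\tau)\cE+\tau\cE'\subseteq\cE''$, then $(1-\tau)\cP(\cE)+\tau\cP(\cE')\subseteq\cP(\cE'')$.
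\item[(b)] If $(x,q,r)\in\cP(\cE)$, then $(x,r,r)\in\cP(\cE)$.
\item[(c)] If $\cS\subseteq\cX$ is compact and convex and $b\ge0$, then
\[
\Pre(\cS)\times[b+\bar h,\infty)^2\subseteq\cP(\cS\times[b,\infty)^2)\subseteq\Pre(\cS)\times\R_+^2 .
\]
\end{itemize}
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

Let $\cE_\cO=\cO\times\R_+^2$. The input $u=Kx$ shows that $\cE_\cO\subseteq\cP(\cE_\cO)$.

\begin{definition}[Safe Data Set]
A finite set $Z\subset\cX\times\R_+^2$ generates the upper set $\cE=\Conv Z+\{0\}\times\R_+^2$. We call $\cE$ a safe data set if $\cE_\cO\subseteq\cE\subseteq\cP(\cE)$.
\end{definition}

The data available after iteration $j$ generate a set $\cE^j$. Its projection on the state space is the convex safe set $\CS^j$. The initial set $\cE^0$ may be any safe data set, for instance $\cE_\cO$.

\subsection{Robust Q-Function}
If $\cE^j$ is generated by the triples $(x^i,q^i,r^i)$, then for a budget $b\in[0,\infty]$ we set
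\begin{equation}\label{eq:Q}
Q^j(x,b)=\min_{\lambda\ge0}\Big\{\sum_i\lambda_iq^i:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix^i=x,\ \sum_i\lambda_ir^i\le b\Big\},
\end{equation}
with $\min\varnothing=\infty$. For $b=\infty$ this is the interpolation used in \cite{source}. The next proposition shows that the data of that scheme can be reused.

\begin{proposition}\label{prop:import}
Let $(x^i,q^i)$ be the states and costs-to-go stored by the scheme of \cite{source} after finitely many iterations. There are numbers $r^i$ and $\kappa_0$ such that the triples $(x^i,q^i,r^i)$ generate a safe data set for every $\kappa\ge\kappa_0$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

Near the target, the following bound is available without any data.

\begin{proposition}\label{prop:local}
Under Assumptions~\ref{ass:sets}--\ref{ass:growth} there is $L>0$ such that $(x,L|x|_\cO^p,L|x|_\cO^p)\in\cP^N(\cE_\cO)$ whenever $|x|_\cO\le a$.
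\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\section{Learning Model Predictive Control}\label{sec:lmpc}
We now describe the controller of iteration $j$ and the update of the data. The index $j$ is omitted from closed-loop quantities when it is fixed.

\subsection{Policy Synthesis}
The prediction is a tree. Its nodes are the words $\omega$ over $\{0,\dots,l\}$ of length $|\omega|\le N$, and its root is the empty word $\varnothing$. The variables are triples $z_\omega=(x_\omega,q_\omega,r_\omega)$ and inputs $u_\omega$. Given the state $x_t$ and a budget $b_t\in[0,\infty]$, we solve
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad&q_\varnothing\\
\text{s.t.}\quad&x_\varnothing=x_t,\quad r_\varnothing\le b_t,\\
&z_\omega\in\cE^{j-1}\ \text{ for }|\omega|=N,\ \text{ and for all }|\omega|<N:\\
&x_\omega\in\cX,\quad u_\omega\in\cU,\\
&x_{\omega i}=Ax_\omega+Bu_\omega+v^i,&&i=0,\dots,l,\\
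&h(x_\omega,u_\omega)+r_{\omega i}\le\min\{r_\omega,\kappa q_\omega\},&&i=0,\dots,l,\\
&h(x_\omega,u_\omega)+q_{\omega0}\le q_\omega,\quad q_{\omega i}=r_{\omega i},&&i=1,\dots,l.
\end{aligned}
\end{equation}
This is a convex program. The children of a feasible node are $\preceq$ its successors, and the successors themselves satisfy the last three lines. By induction on the depth, a triple is therefore the root of a tree satisfying all constraints after the first line if and only if it belongs to
\[
\cF^j=\cP^N(\cE^{j-1}).
\]
Replacing $r_\varnothing$ by $\min\{b_t,\kappa q_\varnothing\}$ preserves feasibility, and we always make this choice. Since $\cF^j$ is closed, the minimum is attained whenever the problem is feasible. The domain of the controller and its smallest feasible budget will turn out to be
\[
\cC^j=\Pre^N(\CS^{j-1}),\qquad V^j(x)=\min\{r:(x,r,r)\in\cF^j\}.
\]

\begin{algo}[Iteration $j$]\label{alg}
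Select $x_0\in\cC^j$ and $b_0\ge V^j(x_0)$, for instance $b_0=\infty$. For $t=0,\dots,T^j$:
\begin{enumerate}
\item Solve~\eqref{eq:mpc}. Call the optimal value $q_t$, and put $r_t=\min\{b_t,\kappa q_t\}$.
\item Apply $u_t=u_\varnothing$, and set $b_{t+1}=r_t-h(x_t,u_t)$.
\item Record the triples $z_\omega$ with $|\omega|<N$.
\end{enumerate}
Let $\cE^j$ be generated by the recorded triples together with the generators of $\cE^{j-1}$.
\end{algo}

\subsection{Design Choices}
The scheme of \cite{source} solves $N+1$ programs per step, because it switches between two classes of policies along the horizon. A tree can represent both classes, so one program suffices. The tree has $(l+1)^N$ leaves, and the safe set of \cite{source} is also built by an enumeration which is exponential in $N$. For $N=1$ the size of~\eqref{eq:mpc} is linear in $l$, and only visited states are stored.

For $\kappa=1$ we get $q_t=r_t=V^j(x_t)$, which is a min-max controller with learned terminal ingredients. Larger values of $\kappa$ give more weight to nominal performance. Since $\cP(\cE)$ grows with $\kappa$, the parameter may be raised between iterations without discarding data. In the analysis it is fixed.

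\section{Properties}\label{sec:prop}
The results of this section hold for any $N\ge1$, any $\kappa\ge1$, and any choice of $x_0$ and $b_0$ allowed in Algorithm~\ref{alg}. We abbreviate $h_t=h(x_t,u_t)$ and $\theta_t=\theta(w_t)$.

\subsection{Recursive Feasibility}
\begin{theorem}\label{th:feas}
Let Assumptions~\ref{ass:sets}--\ref{ass:cost} hold. For every $j\ge1$, Problem~\eqref{eq:mpc} is feasible if and only if $x_t\in\cC^j$ and $b_t\ge V^j(x_t)$. In closed loop it stays feasible for all disturbances in $\cW$, the constraints are satisfied, and
\begin{align}
h_t&\le q_t\le r_t\le\kappa V^j(x_t),\label{eq:sandwich}\\
r_{t+1}&\le r_t-h_t,\qquad q_{t+1}\le(1-\theta_t)q_t+\theta_tr_t-h_t.\label{eq:step}
\end{align}
Moreover, $\cE^j$ is a safe data set, $\cC^j\subseteq\cC^{j+1}\subseteq\cC^*$, $V^{j+1}\le V^j$, and $Q^j\le Q^{j-1}$.
\end{theorem}

\begin{proof}
Assume by induction that $\cE^{j-1}$ is a safe data set, and let $b$ be its largest stored cost. Then $\CS^{j-1}\times[b,\infty)^2\subseteq\cE^{j-1}\subseteq\CS^{j-1}\times\R_+^2$. By Proposition~\ref{prop:op}(c), the projection of $\cF^j$ is $\cC^j$, and $V^j\le b+N\bar h$ on $\cC^j$. The feasibility criterion now follows from Proposition~\ref{prop:op}(b). When the problem is feasible, $(x_t,V^j(x_t),V^j(x_t))$ is a feasible root. So $q_t\le V^j(x_t)\le b_t$, which gives the last two inequalities in~\eqref{eq:sandwich}.

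The successors of $(x_t,q_t,r_t)$ under $u_t$ lie in $\cP^{N-1}(\cE^{j-1})\subseteq\cF^j$, and their last entry is $b_{t+1}$. With $\bar x=Ax_t+Bu_t$, convexity gives
\[
(\bar x,\,q_t-h_t,\,b_{t+1})\in\cF^j,\qquad(\bar x+w',\,r_t-h_t,\,b_{t+1})\in\cF^j\quad\forall w'\in\cW .
\]
In particular $h_t\le q_t$. Write $w_t=\theta_tw'$ with $w'\in\cW$, and combine the two triples with weights $1-\theta_t$ and $\theta_t$. We obtain
\[
\big(x_{t+1},\ (1-\theta_t)q_t+\theta_tr_t-h_t,\ b_{t+1}\big)\in\cF^j .
\]
This is a feasible root at time $t+1$. Recursive feasibility, constraint satisfaction, and~\eqref{eq:step} follow.

The children of each recorded node lie in $\cE^j$, so the node lies in $\cP(\cE^j)$. The old generators lie in $\cP(\cE^j)$ by monotonicity. As $\cP(\cE^j)$ is an upper set, it contains $\cE^j$, which is therefore a safe data set. By Proposition~\ref{prop:op}(c), $\CS^j$ is robust control invariant, whence $\cC^{j+1}\subseteq\Pre^N(\cC^*)=\cC^*$. The remaining claims follow from $\cE^{j-1}\subseteq\cE^j$.
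\end{proof}

\subsection{Robust Convergence and Stability}
The budget $r_t$ decreases by the stage cost whatever the disturbance does. It is thus a Lyapunov function whose decrease condition has no disturbance term.

\begin{theorem}\label{th:stab}
Let Assumptions~\ref{ass:sets}--\ref{ass:cost} hold. At each iteration $j$ and for every disturbance sequence in $\cW$:
\begin{itemize}
\item[(i)] $\sum_{t\ge0}h_t\le r_0<\infty$ and $|x_t|_\cO\to0$. Once the state is in $\cO$, it stays there.
\item[(ii)] If $\cX$ and $\cU$ are polytopes, or if Assumption~\ref{ass:int} holds, then $|x_t|_\cO\le\beta^j(|x_0|_\cO,t)$ for some $\beta^j\in\mathcal{KL}$ which is independent of $x_0$, $b_0$, and the disturbances.
\item[(iii)] Let Assumptions~\ref{ass:int} and~\ref{ass:growth} hold, and let $\bar V>0$ satisfy $V^j(x_0)\le\bar V$. Then
\[
|x_t|_\cO^p\le\mu^{-1}(1-\mu)^t|x_0|_\cO^p,\qquad
\mu=\min\Big\{\frac12,\ \frac{c_1}{\kappa L},\ \frac{c_1a^p}{\kappa\bar V}\Big\}.
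\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Summing~\eqref{eq:step} gives $\sum_t\alpha(|x_t|_\cO)\le\sum_th_t\le r_0$. If $x_t\in\cO$, then $V^j(x_t)=0$. Hence $r_t=0$, and all later stage costs vanish.

(ii) For $x\in\cC^j$ let $\phi(x)=\min\{\tau\in[0,1]:x\in(1-\tau)\cO+\tau\cC^j\}$. The function $V^j$ is convex, bounded on $\cC^j$, and zero on $\cO$. Therefore $V^j\le\phi\cdot\sup_{\cC^j}V^j$. Under Assumption~\ref{ass:int} we have $\phi(x)\le|x|_\cO/a$. If $\cX$ and $\cU$ are polytopes, so is $\cC^j$. Then $\phi$ is the value of a parametric linear program, so it is Lipschitz on $\cC^j$, and it vanishes on $\cO$.

In both cases~\eqref{eq:sandwich} yields $r_t\le c|x_t|_\cO$ with $c>0$ depending on $j$. For $k\le t$ we get $h_k\ge\alpha(r_k/c)\ge\alpha(r_t/c)$. Hence $(t+1)\alpha(r_t/c)\le r_0\le c|x_0|_\cO$. Since also $\alpha(|x_t|_\cO)\le r_t\le r_0$, we may take
\[
\beta^j(s,t)=\alpha^{-1}\Big(c\min\big\{s,\ \alpha^{-1}\big(cs/(t+1)\big)\big\}\Big).
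\]

(iii) If $|x_t|_\cO\le a$, then $r_t\le\kappa L|x_t|_\cO^p$ by Proposition~\ref{prop:local}. Otherwise we use $r_t\le r_0\le\kappa\bar V$. In both cases $\mu r_t\le c_1|x_t|_\cO^p\le h_t\le r_t$. So $r_{t+1}\le(1-\mu)r_t$, and the claim follows.
\end{proof}

Since $V^j$ does not increase with $j$, the constants in (iii) remain valid from the same initial state at all later iterations.

\subsection{Performance Bound}
\begin{theorem}\label{th:cost}
Let Assumptions~\ref{ass:sets}--\ref{ass:cost} hold, and put $\Pi_T=\prod_{t<T}(1-\theta_t)$. For every disturbance sequence in $\cW$ and every $T\ge0$,
\[
\sum_{t=0}^Th(x_t,u_t)\le\Pi_T\,q_0+(1-\Pi_T)\min\{b_0,\kappa q_0\},\qquad q_0\le Q^{j-1}(x_0,b_0).
\]
In particular, for $x_0\in\CS^{j-1}$ and $b_0=\infty$,
\begin{equation}\label{eq:bound}
\sum_{t=0}^Th(x_t,u_t)\le\big[1+(\kappa-1)(1-\Pi_T)\big]\,Q^{j-1}(x_0,\infty).
\end{equation}
\end{theorem}

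\begin{proof}
Let $J_t=\sum_{k<t}h_k$. By~\eqref{eq:step}, $J_t+r_t\le r_0$ and
\[
J_{t+1}+q_{t+1}\le(1-\theta_t)(J_t+q_t)+\theta_t(J_t+r_t)\le(1-\theta_t)(J_t+q_t)+\theta_tr_0 .
\]
By induction $J_T+q_T\le\Pi_Tq_0+(1-\Pi_T)r_0$, and $h_T\le q_T$ gives the first bound. Every feasible $\lambda$ in~\eqref{eq:Q} defines a triple in $\cE^{j-1}\subseteq\cF^j$ which is a feasible root. Hence $q_0\le Q^{j-1}(x_0,b_0)$.
\end{proof}

The factor in~\eqref{eq:bound} equals one without disturbances, and it never exceeds $\kappa$.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{ass:sets}--\ref{ass:cost} hold. Given the data of the scheme of \cite{source} at any iteration, choose $\kappa\ge\kappa_0$ and $\cE^0$ by Proposition~\ref{prop:import}, and use the same horizon. Then $\cC^1$ contains the domain of the controller which \cite{source} builds from these data. For $b_0=\infty$, the bound~\eqref{eq:bound} holds with the $Q$-function of \cite{source}.
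\end{corollary}

\begin{proof}
The two safe sets coincide, and $Q^0(\cdot,\infty)$ is the $Q$-function of \cite{source}. Every feasible policy of that scheme robustly reaches the safe set in $N$ steps within the constraints. Its domain therefore lies in $\Pre^N(\CS^0)$.
\end{proof}

\section{Learning the Region of Attraction and the Cost}\label{sec:rates}
We now select the initial conditions so as to learn quickly. The bounds of this section hold for all disturbances and all durations, including $T^j=0$. Iterations with arbitrary admissible initial conditions may be inserted anywhere, and they are not counted.

\subsection{Region of Attraction}
Fix $\chi\in(0,1]$. We say that iteration $j$ \emph{explores the domain} if $x_0^j\in\cC^j$ satisfies
\begin{equation}\label{eq:rule}
|x_0^j|_{\CS^{j-1}}\ge\chi\,d(\cC^j,\CS^{j-1}).
\end{equation}
The rule uses neither $\cC^*$ nor a target accuracy.

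\begin{remark}
Suppose that $\CS^0$ contains a ball $o+\rho\BB$. For each facet inequality of $\CS^{j-1}$, with unit normal, maximize its violation over $\cC^j$. This is a convex program. Let $x_0^j$ attain the largest violation $\delta$. For every $x\in\cC^j$, the point $o+\frac{\rho}{\rho+\delta}(x-o)$ lies in $\CS^{j-1}$ and is within $\varrho\delta/\rho$ of $x$. Hence~\eqref{eq:rule} holds with $\chi=\rho/\varrho$. Our bounds count executions of the task, not these offline programs.
\end{remark}

The gain for polytopic constraints comes from the following structure.

\begin{definition}[Ruled Polytope]
A polytope is $\Gamma$-ruled if it is described by finitely many inequalities with nonzero normals, and there are at most $\Gamma$ nonzero vectors such that each normal is orthogonal to one of them.
\end{definition}

In other words, the polytope is an intersection of $\Gamma$ cylinders. In dimension at least two, a polytope with $\Gamma$ defining inequalities is $\Gamma$-ruled. However, a $\Gamma$-ruled polytope in dimension three or more may have arbitrarily many facets.

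\begin{proposition}\label{prop:ruled}
Let $n\ge2$, let Assumptions~\ref{ass:sets}, \ref{ass:O}, and~\ref{ass:int} hold, and let $\cX$ and $\cU$ be polytopes. There is $c$ such that $\Pre^k(\cO)$ is a $ck$-ruled polytope for all $k\ge N$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

The next proposition limits how often a good inner approximation can be improved by adding a point.

\begin{proposition}\label{prop:count}
Let $D\ge2$, let $\cC\subset\R^D$ be compact and convex with $\rho\BB\subseteq\cC\subseteq R\BB$ for some $\rho>0$, and let $0<\delta\le\varepsilon\le1/2$. Suppose that the points $z_1,\dots,z_M\in\cC$ and the compact convex sets $\cS_1,\dots,\cS_M\subseteq\cC$ satisfy
\[
d(\cC,\cS_k)\le\varepsilon,\qquad|z_k|_{\cS_k}\ge\delta,\qquad z_i\in\cS_k\ \text{ for }i<k .
\]
Then $M\le c(\varepsilon/\delta)^D\varepsilon^{-(D-1)/2}$. If $\cC$ is a $\Gamma$-ruled polytope, then also
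\[
M\le c\,\Gamma\,(\varepsilon/\delta)^D\,\varepsilon^{-(D-2)/2}\log(1/\varepsilon).
\]
The constant $c$ depends only on $D$, $\rho$, and $R$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th:domain}
Let $n\ge2$ and let Assumptions~\ref{ass:sets}--\ref{ass:int} hold. For $0<\varepsilon\le1/2$, the number of iterations $j$ which explore the domain and have $d(\cC^*,\CS^{j-1})>\varepsilon$ is at most
\[
\begin{cases}
c\,\varepsilon^{-(n-1)/2}&\text{in general},\\
c\,\varepsilon^{-(n-2)/2}\log^2(1/\varepsilon)&\text{if $\cX,\cU$ are polytopes and }n\ge3,\\
c\,\log^3(1/\varepsilon)&\text{if $\cX,\cU$ are polytopes and }n=2 .
\end{cases}
\]
The constant $c$ depends only on $A,B,\cX,\cU,\cW,\cO,N$, and $\chi$. Since $\CS^{j-1}\subseteq\cC^j$, the same bounds hold with $\cC^j$ in place of $\CS^{j-1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the observed gap bounds the error.} For $\tau\in[0,1]$ let $\cS_\tau=(1-\tau)\cC^*+\tau\cO$. By~\eqref{eq:concave} and Assumption~\ref{ass:int},
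\begin{equation}\label{eq:contract}
\cS_\tau+\tau a\BB\subseteq\Pre^N(\cS_\tau).
\end{equation}
Also, since $\cC^*$ and $\cO$ lie in $\cX$,
\begin{equation}\label{eq:move}
\cS_{\tau'}\subseteq\cS_\tau+(\tau-\tau')\varrho\BB\qquad\text{for }0\le\tau'\le\tau .
\end{equation}
Put $\cS=\CS^{j-1}$ and $\delta=d(\cC^j,\cS)$. Let $\tau$ be the smallest number with $\cS_\tau\subseteq\cS$, which exists because $\cS_1=\cO$ and $\cS$ is closed. By~\eqref{eq:contract}, $\cS_\tau+\tau a\BB\subseteq\cC^j\subseteq\cS+\delta\BB$. If $\tau a>\delta$, then~\eqref{eq:cancel} gives $\cS_\tau+(\tau a-\delta)\BB\subseteq\cS$, and~\eqref{eq:move} contradicts the minimality of $\tau$. So $\tau\le\delta/a$, and~\eqref{eq:move} with $\tau'=0$ gives $d(\cC^*,\cS)\le\varrho\delta/a$. Every iteration which explores the domain therefore satisfies
\begin{equation}\label{eq:progress}
|x_0^j|_{\CS^{j-1}}\ge(\chi a/\varrho)\,e_j,\qquad e_j:=d(\cC^*,\CS^{j-1}).
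\end{equation}

\emph{Step 2: general constraints.} The state $x_0^j$ belongs to $\cC^*$ and to all later safe sets. Let $\varepsilon_0=\min\{1/4,\varrho\}$. By~\eqref{eq:progress}, the initial states of the exploring iterations with $e_j>\varepsilon_0$ are uniformly separated points of $\cX$, so their number is bounded. For $\epsilon\le\varepsilon_0$, let $M(\epsilon)$ count the exploring iterations with $\epsilon/2<e_j\le\epsilon$. In the geometric arguments below we translate all sets so that $0\in\cO$. Then $a\BB\subseteq\cC^*\subseteq\varrho\BB$. Proposition~\ref{prop:count}, applied to $\cC^*$ with accuracy $\epsilon$ and $\delta=\chi a\epsilon/(2\varrho)$, gives $M(\epsilon)=O(\epsilon^{-(n-1)/2})$.

\emph{Step 3: polytopic constraints.} By~\eqref{eq:contract} and~\eqref{eq:move}, $\Pre^N(\cS_\tau)\supseteq\cS_{(1-a/\varrho)\tau}$. Hence there is $k=O(\log(1/\epsilon))$, $k\ge1$, such that $\mathcal Y=\Pre^{kN}(\cO)$ contains $\cS_\tau$ for some $\tau\le\epsilon/(2\varrho)\le1/2$. After the translation, $(1-\tau)\cC^*\subseteq\mathcal Y\subseteq\cC^*$. So $\cC=(1-\tau)^{-1}\mathcal Y$ satisfies
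\[
a\BB\subseteq\cC^*\subseteq\cC\subseteq\cC^*+\epsilon\BB\subseteq2\varrho\BB .
\]
By Proposition~\ref{prop:ruled}, $\cC$ is $O(\log(1/\epsilon))$-ruled. Proposition~\ref{prop:count}, applied to $\cC$ with accuracy $2\epsilon$ and the same $\delta$, gives $M(\epsilon)=O(\epsilon^{-(n-2)/2}\log^2(1/\epsilon))$.

Summing $M(2^{-i}\varepsilon_0)$ over the integers $i\ge0$ with $2^{-i}\varepsilon_0>\varepsilon$ proves the three bounds.
\end{proof}

\subsection{Closed-Loop Cost}
Call a triple $(x,q,r)$ with $0\le q\le r<\infty$ \emph{achievable} if some causal policy started at $x$ satisfies the constraints and has total cost at most $r$ for all disturbances in $\cW$, and has total cost at most $q$ when $w\equiv0$. The policy may be nonlinear and may use the whole past. Let
\[
\cE^*=\bigcap_{k\ge0}\cP^k(\cX\times\R_+^2).
\]
The sets in this intersection are closed and decreasing, and $\cU$ is compact. Passing to a convergent subsequence of inputs shows that $\cE^*=\cP(\cE^*)$. By monotonicity, $\cE^*$ contains every upper set with $\cE\subseteq\cP(\cE)$. In particular it contains $\cE^j$ and $\cF^j$.

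Fix a cap $\bar b>0$, and write $[\cE]=\{(x,q,r)\in\cE:q,r\le\bar b\}$. We say that iteration $j$ \emph{explores the cost} if $x_0=x$ and $b_0=r$ for some $z=(x,q,r)\in[\cF^j]$ with
\[
|z|_{[\cE^{j-1}]}\ge\chi\,d([\cF^j],[\cE^{j-1}]).
\]
The first recorded root is then $\preceq z$, so $z\in[\cE^j]$. The analogue of Step~1 above is as follows.

\begin{proposition}\label{prop:gap}
Under Assumptions~\ref{ass:sets}--\ref{ass:growth} there are $c,\delta_0>0$ with the following property. If $\cE$ is an upper set with $\cE_\cO\subseteq\cE\subseteq\cE^*$, $0<\delta\le\delta_0$, and $d([\cP^N(\cE)],[\cE])\le\delta$, then $d([\cE^*],[\cE])\le c\,\delta\log(1/\delta)$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{ass:sets}--\ref{ass:growth} hold, and let $(x,q,r)$ be achievable with $x\in\Int\cC^*$ and $r<\bar b$. For $0<\varepsilon\le1/2$, after
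\[
c\,\varepsilon^{-(n+1)/2}\log^{n+2}(1/\varepsilon)
\]
iterations which explore the cost, the LMPC is feasible from $x$ with $b_0=r+\varepsilon$. Its total cost is at most $r+\varepsilon$ for all disturbances in $\cW$, and at most $q+(r-q)/\kappa+\varepsilon$ when $w\equiv0$. The constant $c$ depends on the problem data and on $N,\kappa,\chi,\bar b,x,r$. The exploration rule does not depend on $(x,q,r)$.
\end{theorem}

\begin{proof}
First, $\hat z=(x,q+(r-q)/\kappa,r)$ lies in $\cE^*$ for every achievable $z=(x,q,r)$. Indeed, let $u$ be the first input of a policy which achieves $z$, and put $h=h(x,u)$. The triples $(Ax+Bu,q-h,r-h)$ and $(Ax+Bu+v^i,r-h,r-h)$ are achievable. Since $\kappa q+r-q\ge r$, their images under $z\mapsto\hat z$ are exactly the successors of $\hat z$ under $u$. By induction, all these $\hat z$ lie in $\cP^k(\cX\times\R_+^2)$ for every $k$.

Next, put $e_j=d([\cE^*],[\cE^{j-1}])$. By Proposition~\ref{prop:gap} there is $c'\in(0,1/2]$ such that, for $\epsilon\le1/2$, the inequality $e_j>\epsilon/2$ implies $d([\cF^j],[\cE^{j-1}])\ge c'\epsilon/\log(1/\epsilon)$. The compact convex set $[\cE^*]\subset\R^{n+2}$ has nonempty interior by Proposition~\ref{prop:local}. Apply Proposition~\ref{prop:count} to a translate of it, with $\delta=\chi c'\epsilon/\log(1/\epsilon)$. We find that $O(\epsilon^{-(n+1)/2}\log^{n+2}(1/\epsilon))$ exploring iterations have $\epsilon/2<e_j\le\epsilon$. Those with $e_j>1/2$ select uniformly separated points, so their number is bounded. Summing over dyadic values shows that a bound of the same order holds for the exploring iterations with $e_j>\epsilon$.

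Finally, $\Pre^k(\cO)$ converges to $\cC^*$ by~\eqref{eq:contract} and~\eqref{eq:move}. As $x\in\Int\cC^*$, rule~\eqref{eq:cancel} gives $x+\rho\BB\subseteq\Pre^k(\cO)$ for some $k$ and $\rho>0$. Let $b=k\bar h+\rho$. By Proposition~\ref{prop:op}(c), the ball of radius $\rho$ around $(x,b,b)$ lies in $\cE^*$. Put
\[
\tau=\min\Big\{1,\ \frac\varepsilon b,\ \frac{\bar b-r}{b+\rho}\Big\},\qquad z'=(1-\tau)\hat z+\tau(x,b,b).
\]
Then $z'+\tau\rho\BB\subseteq[\cE^*]$. Once $e_j\le\tau\rho$, rule~\eqref{eq:cancel} gives $z'\in\cE^{j-1}$, and hence $\hat z+(0,\varepsilon,\varepsilon)\in\cE^{j-1}$. Since $\tau\rho$ is at least a constant multiple of $\varepsilon$, Theorems~\ref{th:feas} and~\ref{th:cost} complete the proof.
\end{proof}

Taking $q=r$ shows that, for every $\kappa$, the optimal worst-case cost over all causal policies is approached at each interior state where it is below $\bar b$.

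\section{Examples and Lower Bounds}\label{sec:lower}
Two examples show that the exponents in Theorem~\ref{th:domain} cannot be lowered. In the first one all constraints are polytopic, and yet $\cC^*$ is bounded by a parabolic cylinder.

\begin{theorem}\label{th:lower}
For each $n\ge3$ there is a problem with polytopes $\cX,\cU,\cW$ which satisfies Assumptions~\ref{ass:sets}--\ref{ass:growth} for all $N\ge1$ and has the following property. For every $N$ there is $c>0$ such that, for $0<\varepsilon\le1$, every polytope $\cS\subseteq\cC^*$ with $d(\cC^*,\Pre^N(\cS))\le\varepsilon$ has at least $c\,\varepsilon^{-(n-2)/2}$ vertices. For each $n\ge2$ the same holds with exponent $(n-1)/2$ for a problem in which $\cX$ and $\cU$ are Euclidean balls.
\end{theorem}

\begin{proof}
In both examples $h(x,u)=|x|_\cO+|u|_{K\cO}$. Implicit constants depend on $n$ and $N$.

\emph{The polytopic system.} Put $m=n-2$, $\lambda=4^{1/m}\in(1,4]$, and $\bar\xi=2/(\lambda-1)\ge2/3$. The state is $x=(y_0,\dots,y_m,\xi)$, and
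\[
y_i^+=y_{i+1}\ \ (i<m),\qquad y_m^+=u_1,\qquad\xi^+=\lambda\xi+\tfrac12u_1+u_2+w,\qquad|w|\le\tfrac14 .
\]
The constraints and the target are
\begin{align*}
\cX&=\{|y_i|\le1\ \forall i,\ \ 2|y_0|-1\le y_m,\ \ |\xi|\le\bar\xi\},\qquad\cU=[-1,1]\times[-2,5\bar\xi],\\
\cO&=\{|y_i|\le2^{-i-3}\ \forall i,\ \ |\xi|\le\tfrac12\}.
\end{align*}
With $Kx=(0,-\lambda\xi)$ we have $K\cO\subseteq\cU$, $\cO\subset\Int\cX$, and $(A+BK)\cO+\cW\subset\Int\cO$. All assumptions hold by Remark~\ref{rem:strict}.

\emph{Its maximal set.} Let $\Delta(x)=\bar\xi-\xi-\sum_{i=1}^m\lambda^{-i}y_i^2$. Substituting the dynamics, and using $\lambda^m=4$ and $(\lambda-1)\bar\xi=2$, we get
\begin{equation}\label{eq:Delta}
\Delta(x^+)=\lambda\Delta(x)-\sigma-(u_2+2)+\big(\tfrac14-w\big),\qquad\sigma=\Big(\frac{u_1+1}2\Big)^2-y_1^2 .
\end{equation}
The constraint $x^+\in\cX$ forces $(u_1+1)/2\ge|y_1|$, so $\sigma\ge0$. For $w=1/4$ it follows that $\Delta(x^+)\le\lambda\Delta(x)$. As $\Delta$ is bounded on $\cX$, we conclude that $\Delta\ge0$ on $\cC^*$.

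Conversely, let $x\in\cX$ and $\Delta(x)\ge0$. Choose $u_1=2|y_1|-1$ and $u_2=\lambda\Delta(x)-2$. Since $\Delta\le2\bar\xi$, we have $-2\le u_2\le(\lambda+1)\bar\xi$, so $u\in\cU$. By~\eqref{eq:Delta}, $\Delta(x^+)\in[0,1/2]$. As $\sum_{i=1}^m\lambda^{-i}=3\bar\xi/8$, this gives $\xi^+\in[5\bar\xi/8-1/2,\bar\xi]$, and hence $x^+\in\cX$. We have shown that
\[
\cC^*=\{x\in\cX:\Delta(x)\ge0\}.
\]

\emph{Counting vertices.} Write $y(x)=(y_1,\dots,y_m)$. The map $\Phi(y)=(y_2,\dots,y_m,2|y_1|-1)$ is $2$-Lipschitz and takes $[-1,1]^m$ onto itself. Given $\bar y\in[-1,1]^m$, choose $x^*$ with $y_0=0$, $\Delta(x^*)=0$, $y(x^*)\in[-1,1]^m$, and $\Phi^N(y(x^*))=\bar y$. Then $x^*\in\cC^*$, so some $x_0\in\Pre^N(\cS)$ is within $\varepsilon$ of it. In particular $\Delta(x_0)=O(\varepsilon)$.

Follow a policy which robustly steers $x_0$ to $\cS$ in $N$ steps, and let $w\equiv1/4$. The states $x_0,\dots,x_N$ lie in $\cC^*$. By~\eqref{eq:Delta}, each $\Delta(x_k)$ and each $\sigma$ along this trajectory is $O(\varepsilon)$. Since $0\le u_1-(2|y_1|-1)\le2\sqrt\sigma$, we obtain $\|y(x_{k+1})-\Phi(y(x_k))\|=O(\sqrt\varepsilon)$. Hence $\|y(x_N)-\bar y\|=O(\sqrt\varepsilon)$. Write $x_N=\sum_i\gamma_is^i$ as a convex combination of vertices of $\cS$. Because $\Delta(s^i)\ge0$,
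\[
\Delta(x_N)=\sum_i\gamma_i\Delta(s^i)+\sum_i\gamma_i\sum_{k=1}^m\lambda^{-k}\big(y_k(s^i)-y_k(x_N)\big)^2\ge\tfrac14\min_i\|y(s^i)-y(x_N)\|^2 .
\]
So some vertex satisfies $\|y(s^i)-\bar y\|=O(\sqrt\varepsilon)$. Balls of radius $O(\sqrt\varepsilon)$ around the points $y(s^i)$ therefore cover $[-1,1]^m$. Comparing volumes gives at least $c\,\varepsilon^{-m/2}$ vertices.

\emph{Round constraints.} Take $x^+=2x+u$, $\cW=\{0\}$, $\cX=2\BB$, $\cU=\BB$, $K=-2I$, and $\cO=\{\|x\|_\infty\le1/(2\sqrt n)\}$. Remark~\ref{rem:strict} applies, $\cC^*=\BB$, and $\Pre^N(\cS)=2^{-N}\cS+(1-2^{-N})\BB$ for $\cS\subseteq\BB$. Comparing support functions, for each unit vector $g$ we find a vertex $s$ of $\cS$ with $g^\top s\ge1-2^N\varepsilon$. Then $\|s-g\|^2\le2^{N+1}\varepsilon$. Covering the unit sphere in this way takes at least $c\,\varepsilon^{-(n-1)/2}$ vertices.
\end{proof}

Consider any scheme with a fixed horizon whose terminal set is a robust control invariant convex hull of stored states. If it stores boundedly many states per iteration, Theorem~\ref{th:lower} bounds its number of iterations from below, whatever its cost, policy class, and initial conditions. For bounded durations this covers both the scheme of \cite{source} and Algorithm~\ref{alg}.

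\section{Conclusions}
Storing a worst-case cost next to each nominal cost, and carrying one scalar budget, gives a robust LMPC which converges to the target and has bounded total cost for every admissible disturbance sequence. Under an interiority condition, greedy initial conditions enlarge its domain to the maximal robust control invariant set. The worst-case exponent of the iteration count is $(n-1)/2$ for convex constraints and $(n-2)/2$ for polytopic ones. We have not determined whether the logarithms in the polytopic case are necessary, and we do not claim that the exponent in Theorem~\ref{th:opt} is optimal.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:op}}
Monotonicity is immediate. For a fixed input, the successors~\eqref{eq:succ} are nondecreasing in $(q,r)$, so $\cP(\cE)$ is closed upwards. They are continuous in $(z,u)$ and $\cU$ is compact, so $\cP(\cE)$ is closed. Their states are affine in $(z,u)$, and their cost entries are concave. Hence a convex combination of successors is $\preceq$ the corresponding successor of the convex combination of triples and inputs. This proves (a), and convexity is the case $\cE=\cE'=\cE''$.

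For (b), keep the input $u$ and put $s'=r-h(x,u)\ge s$. The triples $(Ax+Bu+v^i,s',s')$ lie in $\cE$ for $i\ge1$. As $0\in\cW$, so does $(Ax+Bu,s',s')$. These are the successors of $(x,r,r)$.

For (c), note that by convexity all successor states lie in $\cS$ exactly when $Ax+Bu+\cW\subseteq\cS$. If $q,r\ge b+\bar h$, all cost entries in~\eqref{eq:succ} are at least $b$. \qed

\subsection{Proof of Proposition~\ref{prop:import}}
The states stored in \cite[Sec.~V]{source} are the vertices of $\cO$, with zero cost, and the vertices of the predicted reachable sets. List the vertices of $\cO$ first. Order the others by iteration and, within each prediction, backwards in predicted time. Each reachable set is mapped into the next one, and the last into the previous safe set. Each cost-to-go is the stage cost plus an interpolated cost at the nominal successor. Thus every $x^i\notin\cO$ has an input $u^i\in\cU$ such that, with $\bar x^i=Ax^i+Bu^i$ and $h^i=h(x^i,u^i)$,
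\[
\bar x^i+\cW\subseteq\Conv\{x^k:k<i\},\qquad(\bar x^i,q^i-h^i)\in\Conv\{(x^k,q^k):k<i\}.
\]
If $x^i\in\cO$, put $r^i=0$. This triple lies in $\cE_\cO\subseteq\cP(\cE_\cO)$. Otherwise put $s^i=\max_{k<i}\max\{q^k,r^k\}$ and $r^i=h^i+s^i$. In this case $q^i\ge h^i>0$, so we can choose $\kappa_0\ge1$ at least as large as all these ratios $r^i/q^i$. For $\kappa\ge\kappa_0$, the number $s$ in~\eqref{eq:succ} equals $s^i$. By the two inclusions above, all successors lie in the generated set $\cE$. Hence all generators lie in $\cP(\cE)$, and $\cE$ is a safe data set. \qed

\subsection{Proof of Proposition~\ref{prop:local}}
Let $\tau=|x|_\cO/a$ and $\mathcal Y_k=(1-\tau)\cO+\tau\Pre^k(\cO)$. Then $\mathcal Y_0=\cO$, and $x\in\mathcal Y_N$ by Assumption~\ref{ass:int}. Consider a point $(1-\tau)o+\tau x'\in\mathcal Y_{k+1}$, and let $u'\in\cU$ robustly steer $x'$ into $\Pre^k(\cO)$. The input $(1-\tau)Ko+\tau u'$ robustly steers the point into $\mathcal Y_k$. Its stage cost is at most $\ell=c_2\tau^p(\varrho+\diam\cU)^p$. By induction, $\mathcal Y_k\times[k\ell,\infty)^2\subseteq\cP^k(\cE_\cO)$. The claim follows with $L=Nc_2(\varrho+\diam\cU)^p/a^p$. \qed

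\subsection{Proof of Proposition~\ref{prop:ruled}}
For a polytope $\cS$, let $\cS'=\{y:y+\cW\subseteq\cS\}$ and $\mathcal Y=\cS'+(-B\cU)$. Then $\Pre(\cS)=\cX\cap\{x:Ax\in\mathcal Y\}$. Hence all sets $\Pre^k(\cO)$ are polytopes, and for $k\ge N$ they have nonempty interior. Let $\Gamma_0$ be the number of inequalities of $\cX$ plus the number of edges of $B\cU$. It suffices to show that if $\cS$ is $\Gamma$-ruled and $\Pre(\cS)$ has nonempty interior, then $\Pre(\cS)$ is $(\Gamma+\Gamma_0)$-ruled. Since $n\ge2$, the inequalities of $\cX$ need one vector each. It remains to treat $\{x:Ax\in\mathcal Y\}$.

If $A$ is singular, this set is described by normals of the form $A^\top g$. All of them are orthogonal to one nonzero vector in the kernel of $A$. Inequalities with a zero normal can be dropped.

If $A$ is invertible, then $\mathcal Y$ has nonempty interior and is described by its facets. The facet with outer normal $g$ is the sum of the faces of $\cS'$ and $-B\cU$ on which $g^\top y$ is maximal. If the second face is not a point, it contains an edge, and $g$ is orthogonal to that edge. Otherwise the face of $\cS'$ has dimension $n-1$. Now $\cS'$ is described by the same normals as $\cS$, with tightened right-hand sides. A point in the relative interior of the face is not interior to $\cS'$, so one of these inequalities is active there, and hence on the whole face. Its normal is parallel to $g$.

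Thus each facet normal $g$ of $\mathcal Y$ is orthogonal to a vector $e$ which is either one of the $\Gamma$ vectors for $\cS$ or an edge direction of $B\cU$. The corresponding normal $A^\top g$ is orthogonal to $A^{-1}e$. \qed

\subsection{Proof of Proposition~\ref{prop:count}}
Implicit constants depend only on $D$, $\rho$, and $R$. Let $f$ be a barrier for $\cC$ as in Section~\ref{sec:back}, and let $\gamma(x)=\min\{t\ge0:x\in t\cC\}$. For Borel sets $\Omega\subseteq\Int\cC$ define
\[
\mathfrak m(\Omega)=\int_\Omega\sqrt{\det\nabla^2f(x)}\,dx .
\]
The map $\nabla f$ is injective. The Cauchy--Schwarz inequality and a change of variables therefore give
\begin{equation}\label{eq:CS}
\mathfrak m(\Omega)^2\le\vol(\Omega)\,\vol(\nabla f(\Omega)).
\end{equation}

\emph{Step 1: disjoint ellipsoids in a shell.} Let $g_k$ be the unit vector pointing to $z_k$ from its projection on $\cS_k$, and put $s_k(x)=\max_{y\in\cC}g_k^\top y-g_k^\top x$. Then $g_k^\top(z_k-y)\ge\delta$ for all $y\in\cS_k$. Consequently $s_k(z_k)\le\varepsilon$, and $g_k^\top(z_k-z_i)\ge\delta$ for $i<k$.

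The points $y_k=(1-\varepsilon)z_k$ are interior, and $s_k(y_k)\le(1+R)\varepsilon$. By (B1), $|g_k^\top v|\le s_k(y_k)\|v\|_{y_k}$ for all $v$. Hence
\[
\|y_i-y_k\|_{y_k}\ge4\eta\quad\text{for }i<k,\qquad\text{where }\eta=\frac{\delta}{8(1+R)\varepsilon}\le\frac18 .
\]
The ellipsoids $\Omega_k=\{x:\|x-y_k\|_{y_k}\le\eta\}$ are pairwise disjoint. Indeed, if $x\in\Omega_i\cap\Omega_k$ with $i<k$, two applications of (B2) give $\|x-y_i\|_{y_k}\le(1-\eta)^{-2}\eta<2\eta$, so that $\|y_i-y_k\|_{y_k}<3\eta$. By (B2) again, $\mathfrak m(\Omega_k)\ge(1-\eta)^D\eta^D\vol(\BB)$.

A point $x\in\Omega_k$ is the midpoint of $y_k$ and $2x-y_k$, and the latter is in $\cC$ by (B1). So $\gamma(x)\le1-\varepsilon/2$. Moreover $s_k(x)\le2(1+R)\varepsilon$, so $\gamma(x)\ge1-s_k(x)/\rho\ge1-c_0\varepsilon$ with $c_0=2(1+R)/\rho$. All the ellipsoids thus lie in the shell
\[
\Sigma=\{x:1-c_0\varepsilon\le\gamma(x)\le1-\varepsilon/2\},
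\]
and $M=O\big((\varepsilon/\delta)^D\,\mathfrak m(\Sigma)\big)$.

\emph{Step 2: general bodies.} By scaling, $\vol(\Sigma)\le Dc_0\varepsilon\vol(\cC)$. For $x\in\Sigma$ we have $x+(\varepsilon\rho/2)\BB\subseteq\cC$, so (B3) gives
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|\le2\nu/(\varepsilon\rho).
\end{equation}
By~\eqref{eq:CS}, $\mathfrak m(\Sigma)^2=O(\varepsilon\cdot\varepsilon^{-D})$. This proves the first bound.

\emph{Step 3: ruled polytopes.} Write the defining inequalities as $g^\top x\le1$, so that $\gamma(x)=\max_gg^\top x$. Normalize the $\Gamma$ vectors to unit length. For each such vector $e$, let $\Sigma_e$ be the set of $x\in\Sigma$ with $g^\top x\ge1-c_0\varepsilon$ for some defining normal $g\perp e$. These sets cover $\Sigma$.

Let $P_e$ be the orthogonal projection on $e^\perp$. For $g\perp e$, the inequality $g^\top y\le1$ is valid on $P_e\cC$, and $g^\top P_ex=g^\top x$. So the gauge of $P_e\cC$ lies between $1-c_0\varepsilon$ and $1$ on $P_e\Sigma_e$. Therefore $P_e\Sigma_e$ has $(D-1)$-dimensional volume $O(\varepsilon)$.

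For $x\in\Sigma$, the number $\ell_e(x)=\max\{t:x\pm te\in\cC\}$ lies in $[\varepsilon\rho/2,R]$. Split $\Sigma_e$ into $O(\log(1/\varepsilon))$ sets
\[
\Sigma_{e,t}=\{x\in\Sigma_e:t\le\ell_e(x)<2t\},
\]
with $t$ a power of two. A point of $\Sigma_{e,t}$ is within $2t$ of an endpoint of the chord of $\cC$ through it in direction $e$. Each line parallel to $e$ thus meets $\Sigma_{e,t}$ in a set of length at most $4t$, and $\vol(\Sigma_{e,t})=O(\varepsilon t)$.

On the other hand, (B3) with $y=x\pm te$ gives $|\nabla f(x)^\top e|\le\nu/t$ on $\Sigma_{e,t}$. Together with~\eqref{eq:grad}, this yields $\vol(\nabla f(\Sigma_{e,t}))=O(\varepsilon^{-(D-1)}/t)$. The factor $t$ cancels in~\eqref{eq:CS}, and $\mathfrak m(\Sigma_{e,t})=O(\varepsilon^{-(D-2)/2})$. Summing over $e$ and $t$ proves the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}
\emph{Step 1: a logarithmic horizon suffices.} Let $\delta\le c_1a^p$, $\zeta=L\delta/c_1$, and $\mu=\min\{1/2,\,c_1/(\kappa L),\,c_1a^p/\bar b\}$. We show by induction on $k$ that
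\begin{equation}\label{eq:VI}
z=(x,q,r)\in\cE^*,\ \ r\le\min\{\bar b,\delta(1-\mu)^{-k}\}\ \Longrightarrow\ z+(0,\zeta,\zeta)\in\cP^{N+k}(\cE_\cO).
\end{equation}
For $k=0$, the relation $z\in\cP(\cE^*)$ gives $c_1|x|_\cO^p\le r\le\delta$. So $|x|_\cO\le a$ and $L|x|_\cO^p\le\zeta$, and Proposition~\ref{prop:local} applies.

Let $k\ge1$. If $|x|_\cO\le a$ and $\min\{q,r\}\ge L|x|_\cO^p$, put $z'=(x,L|x|_\cO^p,L|x|_\cO^p)$. Otherwise put $z'=z$. In each case $z'=(x,q',r')\in\cE^*$ and $z'\preceq z$. Moreover $\min\{r',\kappa q'\}$ is at most $\kappa L|x|_\cO^p$ if $|x|_\cO\le a$, and at most $\bar b$ otherwise. Hence $\mu\min\{r',\kappa q'\}\le c_1|x|_\cO^p$. Choose an input for which the successors of $z'$ lie in $\cE^*$. Their last entry is at most $(1-\mu)r$. By induction they lie in $\cP^{N+k-1}(\cE_\cO)$ after adding $(0,\zeta,\zeta)$. As $\kappa\ge1$, these shifted triples are $\preceq$ the successors of $z+(0,\zeta,\zeta)$ under the same input. This proves~\eqref{eq:VI}.

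The sets $\cP^k(\cE_\cO)$ increase with $k$. So there is an integer $\bar k=O(\log(1/\delta))$ with
\begin{equation}\label{eq:reach}
[\cE^*]+(0,\zeta,\zeta)\subseteq\cP^{\bar kN}(\cE_\cO).
\end{equation}

\emph{Step 2: propagation of the gap.} Put $\tau=\delta/a$, $H=N\bar h+a$, and $b'=\bar b-\tau(\bar kH+a)$. For small $\delta$ we have $\tau<1$ and $b'\ge\zeta$. Define the upper sets
\[
\cG_k=\{(x,q,r)\in\cP^{kN}(\cE_\cO):q,r\le b'\}+\{0\}\times\R_+^2 .
\]
Passing to a successor does not increase $\max\{q,r\}$, so $\cG_{k+1}\subseteq\cP^N(\cG_k)$. We claim that
\begin{equation}\label{eq:mix}
(1-\tau)\cG_k+\tau\big(\cO\times[kH,\infty)^2\big)\subseteq\cE,\qquad0\le k\le\bar k .
\end{equation}
For $k=0$ the left side lies in $\cE_\cO$. If~\eqref{eq:mix} holds for some $k<\bar k$, then Proposition~\ref{prop:op}(a),(c) and Assumption~\ref{ass:int} give
\[
(1-\tau)\cG_{k+1}+\tau\big((\cO+a\BB)\times[(k+1)H-a,\infty)^2\big)\subseteq\cP^N(\cE).
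\]
Take $o\in\cO$ and $z\in\cG_{k+1}$ with cost entries at most $b'$, and let $z'=(1-\tau)z+\tau(o,(k+1)H,(k+1)H)$. By the last inclusion and the choice of $b'$,
\[
z'+\delta\BB\subseteq[\cP^N(\cE)]\subseteq[\cE]+\delta\BB .
\]
Rule~\eqref{eq:cancel} gives $z'\in\cE$. As $\cE$ is an upper set, \eqref{eq:mix} holds for $k+1$.

\emph{Step 3: conclusion.} Let $z\in[\cE^*]$, $o\in\cO$, and $t=(\bar b-b'+\zeta)/\bar b\le1$. The triple $z''=(1-t)z+t(o,0,0)+(0,\zeta,\zeta)$ has cost entries at most $b'$, so it lies in $\cG_{\bar k}$ by~\eqref{eq:reach}. By~\eqref{eq:mix}, the point $(1-\tau)z''+\tau(o,\bar kH,\bar kH)$ lies in $[\cE]$. Its distance from $z$ is $O(t+\zeta+\tau+\tau\bar k)=O(\delta\log(1/\delta))$. \qed

\begin{thebibliography}{99}
\bibitem{LMPC} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, 2018.
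\bibitem{LMPClinear} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks: A computationally efficient approach for linear system,'' arXiv:1702.07064, 2017.
\bibitem{optimality} U.~Rosolia, Y.~Lian, E.~T. Maddalena, G.~Ferrari-Trecate, and C.~N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' arXiv:2010.15153, 2020.
\bibitem{source} U.~Rosolia, X.~Zhang, and F.~Borrelli, ``Robust learning model predictive control for linear systems performing iterative tasks,'' arXiv:1911.09234, 2019.
\bibitem{zuliani} R.~Zuliani \emph{et al.}, ``Iterative learning predictive control for constrained uncertain systems,'' arXiv:2503.19446, 2025.
\bibitem{petrenz} H.~Petrenz, J.~K\"ohler, and F.~Borrelli, ``Robust MPC for uncertain linear systems -- combining model adaptation and iterative learning,'' arXiv:2504.11261, 2025.
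\bibitem{scokaert} P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~8, 1998.
\bibitem{kerrigan} E.~C. Kerrigan and J.~M. Maciejowski, ``Feedback min-max model predictive control using a single linear program: Robust stability and the explicit solution,'' \emph{Int. J. Robust Nonlinear Control}, vol.~14, no.~4, 2004.
\bibitem{mayne} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, 2005.
\bibitem{rakovic} S.~V. Rakovi\'c, B.~Kouvaritakis, M.~Cannon, C.~Panos, and R.~Findeisen, ``Parameterized tube model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~11, 2012.
\bibitem{rddp} A.~Georghiou, A.~Tsoukalas, and W.~Wiesemann, ``Robust dual dynamic programming,'' \emph{Oper. Res.}, vol.~67, no.~3, 2019.
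\bibitem{gutman} P.-O. Gutman and M.~Cwikel, ``An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~3, 1987.
\bibitem{athanasopoulos} N.~Athanasopoulos, G.~Bitsoris, and M.~Lazar, ``Construction of invariant polytopic sets with specified complexity,'' \emph{Int. J. Control}, vol.~87, no.~8, 2014.
\bibitem{houska} B.~Houska, M.~A. M\"uller, and M.~E. Villanueva, ``Polyhedral control design: Theory and methods,'' arXiv:2412.13082, 2024.
\bibitem{liu} Z.~Liu and N.~Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.
\bibitem{dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, no.~3, 1974.
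\bibitem{bronshtein} E.~M. Bronshteyn and L.~D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, no.~5, 1975.
\bibitem{kamenev} G.~K. Kamenev, ``Efficient algorithms for approximation of nonsmooth convex bodies,'' \emph{Comput. Math. Math. Phys.}, vol.~39, no.~3, 1999.
\bibitem{chen} R.~C. Chen and G.~L. Blankenship, ``Dynamic programming equations for discounted constrained stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~5, 2004.
\bibitem{bemporad} A.~Bemporad and D.~Mu\~noz de la Pe\~na, ``Multiobjective model predictive control,'' \emph{Automatica}, vol.~45, no.~12, 2009.
\bibitem{arya} S.~Arya, G.~D. da Fonseca, and D.~M. Mount, ``Optimal area-sensitive bounds for polytope approximation,'' arXiv:2306.15648, 2023.
\bibitem{vernicos} C.~Vernicos and C.~Walsh, ``Flag-approximability of convex bodies and volume growth of Hilbert geometries,'' arXiv:1809.09471, 2018.
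\bibitem{abdelkader} A.~Abdelkader and D.~M. Mount, ``Convex approximation and the Hilbert geometry,'' arXiv:2607.28885, 2026.
\bibitem{yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, 2017.
\bibitem{beach} B.~Beach, R.~Hildebrand, and J.~Huchette, ``Compact mixed-integer programming formulations in quadratic optimization,'' \emph{J. Global Optim.}, vol.~84, 2022.
\bibitem{bertsekas} D.~P. Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~5, 1972.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\end{document}
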